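# Gibbs sampling for hidden Markov chains: A short convergence proof

Claude

*Autonomous unpublished manuscript*

*Abstract:* Robert, Celeux and Diebolt (1993) studied a Gibbs sampler for hidden Markov chains with finitely many states, exponential family observations and conjugate priors. For a fixed sample with a proper posterior, their theorem gives uniform geometric convergence of the parameter density, geometric convergence of the expectation of every posterior-integrable function, and geometric $\phi$-mixing. We obtain all three assertions from one inequality, proved by a one-line recursion. No convergence or mixing theorem for Markov chains is invoked in the proof.

*AMS 2020 Subject Classifications:* 62M05, 62F15, 60J22.

*Keywords:* Gibbs sampling; hidden Markov chain; relative error; geometric convergence; $\phi$-mixing.

## 1. Introduction

Hidden Markov chains are a standard model for data which switch between a few unobserved regimes, such as speech signals (Rabiner, 1989) or DNA sequences (Churchill, 1989). Each observation $y_i$ carries a label $z_i\in\{1,\dots,K\}$. The labels form a Markov chain and the observations are independent given the labels, with

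$$P(z_i=l\mid z_{i-1}=k)=p_{k,l},\qquad y_i\mid z\sim f(\cdot\mid\xi_{z_i}). \tag{1.1}$$

Since the posterior density of the parameters is a sum over all label sequences, it is usually explored by simulation. Robert, Celeux and Diebolt (1993) proposed a Gibbs sampler which redraws the labels one at a time. Their main theorem asserts (i) uniform geometric convergence in $L^1$, (ii) geometric convergence of expectations of possibly unbounded functions and (iii) geometric $\phi$-mixing.

Their proof follows the *duality principle* of Diebolt and Robert (1994), later developed by Robert (1995). It quotes the convergence theory of finite Markov chains for the simulated labels, then passes to the parameters by three separate calculations. The *de-initialization* inequality of Roberts and Rosenthal (2001) is a general form of the first calculation (see Hasenpflug, 2026, for Wasserstein distances). It still takes the convergence of the label chain as an input.

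The shortest alternative we know how to assemble from the literature also has three stages. A minorization of the joint chain gives (i) (see, e.g., Berti et al., 2008, for Gibbs samplers). An oscillation estimate for one-step conditional expectations, as in Brown and Khare (2026, Theorem 2.1), gives (ii). The link between uniform ergodicity and $\phi$-mixing gives (iii) (Ibragimov and Linnik, 1971; see Jones, 2004, Theorem 2).

This note replaces the three stages by a single estimate. We fix an event concerning the whole future of the simulated parameters and consider the error in its probability. This error starts below a fixed multiple of the stationary probability of the event, and its maximum over the starting labels shrinks by a fixed factor at each iteration. The resulting bound is *relative*, so it can be integrated against unbounded functions. It applies to the *whole future*, so it is already a mixing bound.

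The ingredients are classical. Subtracting a common part from the rows of a transition matrix goes back to Doeblin (1937), and taking this part proportional to the invariant law is a textbook device (Levin and Peres, 2017, proof of Theorem 4.9). The use of the finite label space, and of a lower bound on the posterior probabilities of the labels, comes from the original proof. Our contribution is the choice of the quantity to which they are applied, which makes the other steps unnecessary.

## 2. Posterior simulation

The sample $y=(y_1,\dots,y_n)$ is fixed and $z_1=1$, so that $z$ ranges over the finite set $\mathscr Z=\{1\}\times\{1,\dots,K\}^{n-1}$. In (1.1), let $f(y\mid\xi)=b(y)\exp(\xi\cdot t(y)-\psi(\xi))$. The $\xi_k$'s have independent conjugate priors and the rows of $\boldsymbol P=(p_{k,l})$ have independent Dirichlet priors. The joint posterior density of $\theta=(\xi_1,\dots,\xi_K,\boldsymbol P)$ and $z$ is

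$$\pi(\theta,z\mid y)\propto\pi(\theta)\,f(y_1\mid\xi_1)\prod_{i=2}^n p_{z_{i-1},z_i}\,f(y_i\mid\xi_{z_i}), \tag{2.1}$$

where $\pi(\theta)$ is the prior density. As is implicit in the original statement, the posterior is proper, i.e. the normalizing constant is finite and nonzero. In particular, every $b(y_i)$ is positive. Let $\Theta$ be the set where $\pi(\theta)$ and all the $p_{k,l}$'s are positive. It has full posterior probability, and (2.1) is positive on $\Theta\times\mathscr Z$. We write $\pi(\theta\mid y)$ and $g(z)$ for the two marginals of (2.1).

Iteration $m\geqslant1$ of the sampler first draws $\theta^{(m)}$ from $\pi(\theta\mid y,z^{(m-1)})$. It then produces $z^{(m)}$ by redrawing $z_2,\dots,z_n$ in turn from their full conditional distributions at $\theta=\theta^{(m)}$,

$$P(z_i=k\mid y,\theta,z_{j\ne i})\propto p_{z_{i-1},k}\,f(y_i\mid\xi_k)\,p_{k,z_{i+1}}, \tag{2.2}$$

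the last factor being omitted when $i=n$. The law of $(\theta^{(0)},z^{(0)})$ is arbitrary. This covers both a fixed value $\theta^{(0)}$ and an initial density $\pi^0$, whatever rule is used to produce $z^{(0)}$.

Let $P_z$ denote probabilities for a run started from $z^{(0)}=z$, and put

$$Q(z,z')=P_z(z^{(1)}=z'),\qquad T_m=(\theta^{(m)},\theta^{(m+1)},\dots).$$

Three facts follow directly from the description of the algorithm.

(a) An iteration never uses the previous value of $\theta$. Hence, given the run up to iteration $j$, the remainder is a new run started from $z^{(j)}$.

(b) Every draw is from a conditional distribution of (2.1), and so preserves (2.1). A run started from (2.1) is therefore stationary. Thus $gQ=g$, and in this run all the $T_m$'s have the same law $\Pi$, whose first marginal is $\pi(\cdot\mid y)$. Conditioning on $z^{(0)}$ gives, for every measurable $D\subset\Theta^{\mathbb N}$,

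$$\sum_z g(z)\,P_z(T_m\in D)=\Pi(D),\qquad m\geqslant1. \tag{2.3}$$

(c) Whatever $\theta^{(1)}\in\Theta$, the probability of moving from $z$ to $z'$ is a product of positive terms (2.2). Hence $Q(z,z')>0$ and, $\mathscr Z$ being finite, we can fix $0<\varepsilon<1$ with $Q(z,z')\geqslant\varepsilon$ for all $z,z'$. Since $g=gQ$, we also have $g(z)\geqslant\varepsilon$ for all $z$.

For $m\geqslant1$, the variable $\theta^{(m)}$ has a density $\pi^m$, which is a mixture of the densities $\pi(\cdot\mid y,z)$. The mixing coefficients of the parameter sequence are

$$\phi(m)=\sup\big|P(T_{j+m}\in D\mid A)-P(T_{j+m}\in D)\big|,$$

the supremum being over $j\geqslant0$, measurable $D$ and events $A\in\sigma(\theta^{(0)},\dots,\theta^{(j)})$ with $P(A)>0$ (see Bradley, 2005). Robert, Celeux and Diebolt (1993) work instead with the criterion that $|\pi^m-\pi(\cdot\mid y)|$ is at most a geometric factor times the density of a finite measure. We prove their theorem with (iii) in both senses.

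**Theorem 1.** *In the setting above, put $\rho=1-\varepsilon$ and $C=1/(\varepsilon\rho)$. The following hold for every initial law and every $m\geqslant1$.*

(i) $\|\pi^m-\pi(\cdot\mid y)\|_1\leqslant C\rho^m$.

(ii) *If $\mathbb E^\pi[|h(\theta)|\mid y]<+\infty$, then*

$$\big|\mathbb E^{\pi^m}[h(\theta)]-\mathbb E^\pi[h(\theta)\mid y]\big|\leqslant C\rho^m\,\mathbb E^\pi[|h(\theta)|\mid y].$$

(iii) *The mixing coefficients satisfy $\phi(m)\leqslant2C\rho^m$. Moreover, for almost every $\theta$,*

$$|\pi^m(\theta)-\pi(\theta\mid y)|\leqslant C\rho^m\,\pi(\theta\mid y). \tag{2.4}$$

**Proof.** Fix $D$ and consider the error $e_m(z)=P_z(T_m\in D)-\Pi(D)$. By (2.3) and $g\geqslant\varepsilon$, both terms of this difference lie in $[0,\Pi(D)/\varepsilon]$. In particular, $|e_1(z)|\leqslant\Pi(D)/\varepsilon$.

We have $e_{m+1}=Qe_m$ by (a), and $\sum_{z'}g(z')e_m(z')=0$ by (2.3). Therefore

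$$e_{m+1}(z)=\sum_{z'}\big\{Q(z,z')-\varepsilon g(z')\big\}\,e_m(z'). \tag{2.5}$$

The coefficients in braces are nonnegative by (c), and they add up to $\rho$. By induction, $|e_m(z)|\leqslant\rho^{m-1}\Pi(D)/\varepsilon=C\rho^m\Pi(D)$ for all $z$.

Now let $A$ be an event of positive probability determined by the run up to iteration $j\geqslant0$. By (a),

$$\big|P(T_{j+m}\in D\mid A)-\Pi(D)\big|=\Big|\sum_zP(z^{(j)}=z\mid A)\,e_m(z)\Big|\leqslant C\rho^m\,\Pi(D). \tag{2.6}$$

Applying (2.6) to $A$ and to the sure event gives $\phi(m)\leqslant2C\rho^m$. With $j=0$, $A$ the sure event and $D=B\times\Theta\times\Theta\times\cdots$, it reads

$$\Big|\int_B\{\pi^m(\theta)-\pi(\theta\mid y)\}\,\mathrm d\theta\Big|\leqslant C\rho^m\int_B\pi(\theta\mid y)\,\mathrm d\theta$$

for every measurable $B\subset\Theta$, which is (2.4). Integrating (2.4) against $1$ and against $|h|$ gives (i) and (ii). □

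Nothing is lost by starting at $m=1$. At $m=0$ the left sides of (i) and (ii) need not be defined, and when they are finite they are covered by enlarging the constants.

Inequality (2.6) also carries the central limit theorem from the stationary run to an arbitrary one, which recovers the corollary of the original paper. Here, and only here, we use an outside result (Billingsley, 1968, Theorem 20.1). Let $(X_t)$ be strictly stationary, centered and square integrable, with $\sum_m\phi(m)^{1/2}<+\infty$. Then the series $\sigma^2=\mathbb EX_0^2+2\sum_{t\geqslant1}\mathbb EX_0X_t$ converges absolutely and, if $\sigma^2>0$, $M^{-1/2}\sum_{t=1}^MX_t$ converges in law to $\mathscr N(0,\sigma^2)$.

**Corollary 2.** *In the setting of Theorem 1, let $\mathbb E^\pi[h(\theta)^2\mid y]<+\infty$ and suppose that*

$$\sigma_h^2=\operatorname{Var}^\pi(h(\theta^{(0)}))+2\sum_{t=1}^{+\infty}\operatorname{Cov}^\pi(h(\theta^{(0)}),h(\theta^{(t)})),$$

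*computed for the stationary run, is positive. Then, for every initial law,*

$$S_M=\frac1{\sqrt M}\sum_{t=1}^M\big(h(\theta^{(t)})-\mathbb E^\pi[h(\theta)\mid y]\big)\to\mathscr N(0,\sigma_h^2)\quad\text{in law}.$$

**Proof.** For the stationary run, this follows from (iii) and the result just quoted. For another run, fix $m$ and a Lipschitz function $w:\mathbb R\to[0,1]$. In both runs, the contribution of the first $m-1$ terms to $S_M$ tends to $0$ almost surely, and the rest of $S_M$ is a function of $T_m$. By (2.6), the two expectations of $w(S_M)$ thus differ by at most $C\rho^m+o(1)$ as $M\to\infty$. Since $m$ is arbitrary, they have the same limit. □

For the stationary run, (2.6) says that $(\theta^{(m)})$ is geometrically $\psi$-mixing. This property is stronger than (iii) and is well known for irreducible aperiodic finite chains (Bradley, 2005, Theorem 3.1).

## 3. Conclusion

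The three assertions of Robert, Celeux and Diebolt (1993) are consequences of the single bound (2.6), whose proof is the recursion (2.5). This removes the preliminary convergence theorem for the labels, the three transfer calculations, and any separate estimate for unbounded functions or for mixing. Only facts (a)–(c) are used, so the proof also covers other priors and observation densities, provided that (2.1) is proper and positive on $\Theta\times\mathscr Z$. As in the original theorem, the constants depend on the sample and the prior. They are not meant as practical bounds on the length of a run.
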